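# Angular Collapse of an Interpretable Embedding under Random and Noisy Scores

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Multi-objective 2D Embedding (MoDE) assigns angles to data points by fitting distance bounds along a graph whose edges are directed by scores. Random scores are prescribed when none are available. We ask what MoDE draws when the scores are random, or merely noisy, and prove that large samples of fixed intrinsic dimension collapse onto a single ray. This holds at every iteration, for every score distribution that has no atoms given the data point. We also determine how much distance uncertainty can change the outcome. On large geometric graphs of fixed degree $K$, the surviving fraction of the angular range vanishes for exact distances, whereas its worst-case order is exactly $1/K$ for distance ranges.**

***Index Terms*—Data Embedding, Uncertain Distances, Random Orders, Percolation**

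## I. Introduction

MoDE [1] embeds a dataset in the plane using only lower and upper bounds on distances. It retains the norm of each point, converts the bounds into ranges for the angles between neighbors, and fits these ranges by least squares. A distance does not determine the sign of an angle, so the sign is taken from a *score*: the point with the higher score should receive the larger angle.

It is reported in [1] that random scores can be substituted with no loss in embedding quality. However, the metrics used there compare only neighboring points. This leaves a basic question: *what happens to the picture as a whole when the scores are random?* The same question applies to measured scores, such as user ratings, which contain noise.

For exact distances, the angles solve the linear problem of least-squares ranking [2]. Its response to independent edge errors is governed by effective resistance [3]. The closest work to ours is that of Strang, Abbott and Thomas [4], continued in [5]. They compute the covariance of edge flows generated by i.i.d. vertex attributes and the expected size of the least-squares fit. Such calculations can handle exact distances with random scores. They do not apply to distance *ranges*, where the solution is nonlinear in the input and need not be unique. The objective then also lacks the uniform convexity assumed in quantitative homogenization [6].

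Our **contributions** are: (1) a bound on the angular spread of all near-minimizers and all iterates of MoDE, for arbitrary distance ranges; (2) matching lower bounds for its dependence on the degree and on the optimization accuracy; (3) a proof that, on any graph, $o(n)$ prescribed features can be removed from the angles at negligible cost; and (4) collapse for sampled datasets, with a noise threshold that is sharp for data on an arc. The analysis combines a deterministic inequality for cliques with two classical tools: Talagrand's inequality [7], [8] and the counting of disjoint crossings in percolation [9].

### A. Notation

We write $[N]:=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $(x)_\ell^u$ for the entry-wise projection of $x$ onto $[\ell,u]$. The letter $C$ denotes a constant that may change between occurrences. Unless stated otherwise, it depends only on the parameters $D,\Lambda$ of Definition 1.

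## II. Problem Formulation

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. Each edge carries angular bounds $0\le\ell_e\le u_e\le U$, where $U>0$. The *relative uncertainty* is
$$\omega:=\max_{e\in E}\frac{u_e-\ell_e}{u_e+\ell_e}\in[0,1],$$
with $0/0:=0$. Exact distances correspond to $\omega=0$.

Given scores $s\in\mathbb R^V$, direct each edge toward its higher-scored endpoint, breaking ties by index. Let $\mathsf A_s$ be the resulting incidence matrix. The residual, the MoDE objective and the optimality gap are
$$r_s(\theta):=\mathsf A_s\theta-(\mathsf A_s\theta)_\ell^u,\qquad f_s:=\tfrac12\|r_s\|^2,\qquad g_s:=f_s-\min f_s .$$
We call $\theta$ *$\epsilon$-optimal* if $g_s(\theta)\le\epsilon mU^2$. The function $f_s$ is convex with $2\Delta$-Lipschitz gradient [1, Lem. 2]. MoDE runs
$$\theta^{(0)}=0,\qquad \theta^{(t+1)}=\theta^{(t)}-\tfrac1{2\Delta}\nabla f_s(\theta^{(t)}),\tag{1}$$
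and draws the point $x_i$ at radius $\|x_i\|$ and angle $\theta_i$.

**Scores.** The graph and bounds are fixed. The scores are independent, with continuous distribution functions $F_i$. Their local variation is measured by
$$\tau:=\frac1m\sum_{\{i,j\}\in E}\|F_i-F_j\|_\infty .$$
*Random scores* are the i.i.d. case, for which $\tau=0$.

**Graphs.** We use the following structure, which nearest-neighbor graphs possess (cf. Section IV).

**Definition 1** (Cellular graph). Let $D,k\ge1$ and $N\ge2$ be integers, and let $\Lambda\geq1$. The graph $G$ is *cellular* if $\Delta\le\Lambda k$, $n\le\Lambda kN^D$, and $V$ contains disjoint *cells* $Q_c$, $c\in[N]^D$, such that:

- each cell has at least $k$ vertices;
- $Q_c\cup Q_{c'}$ is a clique whenever $c,c'$ are adjacent in the grid $[N]^D$.

With $V_0:=\bigcup_cQ_c$, the *spread* of $\theta$ is the seminorm
$$\operatorname{sp}(\theta):=\frac1{|V_0|^2}\sum_{i,j\in V_0}|\theta_i-\theta_j| .$$

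**Remark 1** (Natural scale). The grid is $N$ cells wide, and an edge is meant to span an angle of at most $U$. The available angular range is therefore of order $UN$. Indeed, all iterates and minimizers have spread at most $CUN$ (Lemmas 6 and 7), and informative scores can attain this order (Corollary 5).

## III. Main Results

The proofs of all results are given in the Appendix.

**Theorem 1** (Collapse). *Let $G$ be cellular. For any bounds and any $\epsilon\in[0,1]$,*
$$\mathbb E\sup_{\theta\ \epsilon\text{-optimal}}\operatorname{sp}(\theta)\le CUN\Big(\frac\omega k+(\epsilon+\tau)^{1/3}+N^{-1/10}\Big).\tag{2}$$
*If $V_0=V$, then $\mathbb E\sup_{t\ge0}\operatorname{sp}(\theta^{(t)})$ obeys the same bound with $\epsilon=0$.*

For random scores and exact distances, the surviving fraction of the angular range thus vanishes as $N\to\infty$, even at fixed degree. For distance ranges, the term $\omega/k$ remains. The next result shows that uncertainty can force a spread of this order on *every* minimizer.

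**Theorem 2** (Optimality). *Let $D\ge2$ and $\Lambda=2D+1$, and let the scores be random. There are $c_0,C_0>0$, depending only on $D$, such that the following hold for every $k\geq1$ and $U>0$.*

*(a) If $N\ge C_0k$, there is a cellular graph with bounds for which, with probability at least $c_0$, $\min f_s=0$ and every minimizer has spread at least $c_0UN/k$.*

*(b) If $\epsilon\in(0,1]$ and $N\ge C_0\epsilon^{-1/3}$, there is a cellular graph with bounds for which, with probability at least $3/4$, some $\epsilon$-optimal vector has spread at least $c_0UN\epsilon^{1/3}$.*

The first step toward Theorem 1 requires no assumption on the graph.

**Theorem 3** (Insensitivity to prescribed features). *Let the graph and bounds be arbitrary and the scores random. For every fixed subspace $H\subseteq\mathbb R^V$ of codimension at most $q$, where $1\le q\le n$,*
$$\mathbb E\min_{z\in H}g_s(z)\le C\,\Delta nU^2\sqrt{\frac qn\log\frac{2n}q},$$
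*with an absolute constant $C$.*

For comparison, $f_s(0)\le \Delta nU^2/4$. On this scale, it costs almost nothing to make the angles orthogonal to any $o(n)$ prescribed features of the data.

**Remark 2** (Method of proof). Theorem 3 provides *one* nearly optimal vector of small spread. Without strong convexity, this does not constrain the others. We show that the difference of two nearly optimal vectors has small total variation along the score order of a clique (Lemma 8). The score orders of adjacent cells interlace, which yields order $k$ disjoint paths sharing this variation. One of the paths carries only a fraction $O(1/k)$ of it (Lemma 9).

## IV. Sampled Datasets

**Setup.** Let $(p_i,s_i)$ be i.i.d., where $p_i\in[0,1]^D$ has a density bounded above and away from zero. Let $x_i=\Psi(p_i)$ for a bi-Lipschitz map $\Psi$ into $\mathbb R^d\setminus\{0\}$.

Let $G$ be the symmetrized $K$-nearest-neighbor graph, built from distance estimates within a constant factor of the true distances. We assume $C\log n\le K=o(n)$ for a sufficiently large $C$, and put $\rho:=(K/n)^{1/D}$. The graph and bounds depend only on the points, and $U\le C\rho$. The last condition holds if the upper bounds exceed the true angles by at most a constant factor. Constants may now depend on this model, and the spread is taken over all points.

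### A. Collapse onto a Ray

**Corollary 4.** *If the conditional law of $s_i$ given $p_i$ almost surely has no atoms, then $\sup_t\operatorname{sp}(\theta^{(t)})\to0$ in probability.*

*Suppose further that $s_i=\varphi(p_i)+\sigma\zeta_i$, where $\varphi$ is Lipschitz and $\zeta_i$ is independent of $p_i$ with bounded density. Then, with probability at least $1-1/n$ over the points,*
$$\mathbb E\Big[\sup_t\operatorname{sp}(\theta^{(t)})\,\Big|\,p_1,\dots,p_n\Big]\le C\Big(\frac\omega K+\Big(\frac\rho\sigma\Big)^{1/3}+\rho^{1/10}\Big),$$
*where $C$ does not depend on $\sigma>0$.*

The first statement covers random scores, noisy scores, and class labels with ties broken at random. The drawn distance between $x_i$ and $x_j$ differs from $\big|\|x_i\|-\|x_j\|\big|$ by at most $\|x_i\||\theta_i-\theta_j|$. Hence, for all but a vanishing fraction of pairs, the drawn distance is asymptotically just the difference of the norms. No stopping rule avoids this.

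### B. Noise Threshold

Collapse occurs even when a perfect planar embedding exists.

**Corollary 5.** *Let $D=1$ and $\Psi(p)=(\cos p,\sin p)$. Assume exact distances and $s_i=p_i+\sigma\zeta_i$ with standard normal noise, where $\sigma$ may depend on $n$. Let $\theta^\star$ be a minimizer. Then, in probability,*
$$\operatorname{sp}\big(\theta^\star-(p_i)_{i}\big)\to0\ \text{ if }\ \frac{\sigma n}K\to0,\qquad \operatorname{sp}(\theta^\star)\to0\ \text{ if }\ \frac{\sigma n}K\to\infty .$$

The transition thus occurs when the noise is comparable to the score difference between neighbors.

### C. Local Quality Metrics

These results are compatible with the measurements in [1]. For example, consider the correlation metric $R_c$ evaluated on the edges of $G$, with true angles $\alpha_{ij}\le U$. By Lemma 6(a) and $|\cos a-\cos b|\le(a^2+b^2)/2$, every iterate satisfies
$$R_c:=1-\frac1m\sum_{\{i,j\}\in E}|\cos\alpha_{ij}-\cos(\theta_i-\theta_j)|\ge1-\tfrac52U^2 .$$
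So $R_c$ tends to its perfect value while the embedding collapses.

## V. Conclusion

We have shown that random or noisy scores cannot sustain the global angular structure of a MoDE embedding. Distance uncertainty can retain a fraction $1/K$ of the angular range, and no more, up to constants. The results are asymptotic and do not exclude useful information at the scale of a single edge. The exponent $1/10$ has not been optimized. Theorem 2(a) uses a constructed graph with $\omega=1$, and it remains open whether the term $\omega/k$ can be removed for small $\omega$.

## VI. Appendix: Analysis

Fix an orientation of $G$, with incidence matrix $\mathsf B$. Let $y_e(s):=\pm(\ell_e+u_e)/2$, with the plus sign when this orientation agrees with the scores. Let $W$ be the centered box with side lengths $u_e-\ell_e$. Then
$$f_s(\theta)=\psi(\mathsf B\theta-y(s)),\qquad\psi:=\tfrac12\operatorname{dist}^2(\cdot\,;W).\tag{3}$$
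The sum of $W$ and a subspace is closed, so all minima below are attained. For a cellular graph we use throughout that $|Q_c|\le\Lambda k$ and
$$k^2N^D\le 2m\le\Delta n\le\Lambda^2k^2N^D .$$

**Lemma 6** (Properties). *For all $\theta,z$ and all score vectors $s,s'$:*

*(a) $f_s(\theta)\le f_s(0)$ implies $\|\mathsf B\theta\|\le2U\sqrt m$;*

*(b) $\|r_s(\theta)-r_s(z)\|\le\sqrt{2g_s(\theta)}+\sqrt{2g_s(z)}$;*

*(c) $g_{s'}(\theta)\le2g_s(\theta)+\|y(s)-y(s')\|^2$.*

*Proof.* For (a), $\|r_s(\theta)\|\le\|r_s(0)\|\le U\sqrt m$, and $\|\mathsf B\theta\|\le\|r_s(\theta)\|+U\sqrt m$.

For (b), $\psi$ is convex with 1-Lipschitz gradient, so [10, Thm. 2.1.5] gives
$$\psi(x)\ge\psi(x^\star)+\langle\nabla\psi(x^\star),x-x^\star\rangle+\tfrac12\|\nabla\psi(x)-\nabla\psi(x^\star)\|^2 .$$
Take $x=\mathsf B\theta-y(s)$ and $x^\star=\mathsf B\theta^\star-y(s)$, with $\theta^\star$ a minimizer. The linear term vanishes, and $\nabla\psi$ equals the residual up to fixed signs. Hence $\|r_s(\theta)-r_s(\theta^\star)\|^2\le2g_s(\theta)$, and the triangle inequality gives (b).

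For (c), fix $\theta$ and regard the gap as a function of $y\in\mathbb R^m$:
$$\Gamma(y):=\psi(\mathsf B\theta-y)-\tfrac12\operatorname{dist}^2(y;W+\operatorname{Range}(\mathsf B))\ge0 .$$
The subtracted term is convex and differentiable. Therefore $\Gamma(y+v)\le\Gamma(y)+\langle\nabla\Gamma(y),v\rangle+\frac12\|v\|^2$. Choosing $v=-\nabla\Gamma(y)$ shows that $\|\nabla\Gamma\|^2\le2\Gamma$. It follows that $\Gamma(y+v)\le2\Gamma(y)+\|v\|^2$ for all $v$. □

*Proof of Theorem 3.* Let $\mathcal U$ be the orthogonal complement of $\mathsf BH$ in $\operatorname{Range}(\mathsf B)$, so $\dim\mathcal U\le q$. For $b\in\mathcal U$, put
$$\Phi(b):=\operatorname{dist}(b-y(s);\,W+\mathsf BH),\qquad\Phi^\star:=\min_{b\in\mathcal U}\Phi(b).$$
By (3), $\min_Hf_s=\frac12\Phi(0)^2$ and $\min f_s=\frac12(\Phi^\star)^2$. By Lemma 6(a), $\Phi^\star$ is attained in the ball $\|b\|\le2U\sqrt m$.

Reversing the score order preserves its law and negates $y(s)$. Since $W+\mathsf BH$ is convex and symmetric, $b\mapsto\mathbb E\Phi(b)$ is convex and even. Thus
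$$\mathbb E\Phi(b)\ge\mathbb E\Phi(0).\tag{4}$$

We use the following form of Talagrand's inequality [7], [8, Sec. 4.2]. Let $F$ be a function of independent variables. Suppose that for every $s$ there is a nonnegative vector $\alpha(s)$, of norm at most $v$, such that $F(s)\le F(s')+\sum_{i:s_i\ne s_i'}\alpha_i(s)$ for all $s'$. Then $\mathbb P(|F-\operatorname{med}F|\ge x)\le4e^{-x^2/(4v^2)}$.

For fixed $b$, $\Phi(b)$ is a convex 1-Lipschitz function of $y$. Let $a$ be a subgradient at $y(s)$, so $\|a\|\le1$. An entry $y_e$ changes by at most $2U$, and only if the score of an endpoint changes. We may therefore take $\alpha_i=2U\sum_{e\ni i}|a_e|$, for which $\|\alpha\|^2\le8\Delta U^2$. Hence $\Phi(b)-\mathbb E\Phi(b)$ is sub-Gaussian with parameter $CU\sqrt\Delta$.

The ball above has a $U\sqrt{\Delta q}$-net of size at most $(1+3\sqrt{n/q})^q$. Since $\Phi$ is 1-Lipschitz in $b$, (4) and the sub-Gaussian maximal inequality give
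$$\mathbb E[\Phi(0)-\Phi^\star]\le CU\sqrt{\Delta q\log(2n/q)} .$$
Finally, $\Phi^\star\le\Phi(0)\le U\sqrt m$ implies $\min_Hg_s\le U\sqrt m\,(\Phi(0)-\Phi^\star)$, and $m\le\Delta n$. □

Write $\bar z_c$ for the mean of $z$ on $Q_c$. For an integer $1\le R\le N$, partition $[N]$ into intervals with lengths in $[R,2R)$. Their products partition the grid into at most $(N/R)^D$ boxes. Let $H_R$ consist of the vectors $z$ whose means $\bar z_c$ sum to zero over each box.

**Lemma 7** (Poincaré inequality). *On a cellular graph, every $z\in H_R$ satisfies*
$$\frac1{|V_0|}\sum_{i\in V_0}z_i^2\le \frac{CR^2}m\|\mathsf Bz\|^2.$$
*Moreover, $\operatorname{sp}(\theta)\le CN\|\mathsf B\theta\|/\sqrt m$ for all $\theta$.*

*Proof.* Since the cells are cliques, any $z$ satisfies
$$\sum_c\sum_{i\in Q_c}(z_i-\bar z_c)^2=\sum_c\frac1{|Q_c|}\sum_{\{i,j\}\subseteq Q_c}(z_i-z_j)^2\le\frac{\|\mathsf Bz\|^2}k.\tag{5}$$
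The nonzero Laplacian eigenvalues of each box are at least $R^{-2}$. For $z\in H_R$, Jensen's inequality on adjacent cells then gives
$$\sum_c\bar z_c^2\le R^2\sum_{c\sim c'}(\bar z_c-\bar z_{c'})^2\le R^2\|\mathsf Bz\|^2/k^2 .$$
Together these prove the first claim. For the second, take $R=N$ and subtract a constant from $\theta$. □

For $S\subseteq V$, let $T_S(w)$ be the sum of $|w_i-w_j|$ over the pairs that are consecutive when $S$ is sorted by score.

**Lemma 8** (Variation on a clique). *Fix the scores. For any $\theta,z$, put $w:=\theta-z$ and $\delta:=|r_s(\theta)-r_s(z)|$ entry-wise. Then every clique $S$ satisfies*
$$T_S(w)\le4\omega U+4\Big(|S|\sum_{e\subseteq S}\delta_e^2\Big)^{1/2}.$$

*Proof.* Consider an edge directed from $i$ to $j$. Write $\theta_j-\theta_i=a+r$ and $z_j-z_i=a'+r'$, where $a,a'$ are the projections onto its range and $r,r'$ are the residuals. Since $|a-a'|\le\omega(a+a')$,
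$$|w_j-w_i|\le\omega(a+a')+\delta_{ij}\le2\omega U+\delta_{ij}.\tag{6}$$
Call the edge *tight* if $a=a'$, and *loose* otherwise. On a tight edge, $|w_j-w_i|=\delta_{ij}$. On a loose edge, $r,r'$ cannot be both positive or both negative, so $|r+r'|\le\delta_{ij}$. With $h:=\theta+z$, every loose edge therefore satisfies
$$h_j-h_i\le2U+\delta_{ij},\qquad|w_j-w_i|\le\omega(h_j-h_i)+2\delta_{ij}.\tag{7}$$

Label $S$ by $1,\dots,|S|$ in increasing score order. Define *anchors* by setting $i_0:=1$ and letting $i_{b+1}$ be the least $j>i_b$ with $(i_b,j)$ loose, as long as one exists. For $j\ge2$, let $\pi(j)$ be the last anchor strictly before $j$. If $j$ is not an anchor, then $(\pi(j),j)$ is tight. Replacing each such $w_j$ by $w_{\pi(j)}$ shows that
$$T_S(w)\le\sum_{b\ge1}|w_{i_b}-w_{i_{b-1}}|+2\sum_{j\text{ not an anchor}}\delta_{\pi(j)j}.$$

If the first sum is nonempty, let $\beta\ge1$ be the largest index with $(1,i_\beta)$ loose. Telescoping (7) gives
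$$\sum_{b=1}^\beta|w_{i_b}-w_{i_{b-1}}|\le2\omega U+\delta_{1i_\beta}+2\sum_{b=1}^\beta\delta_{i_{b-1}i_b}.$$
For $b>\beta$, the edge $(1,i_b)$ is tight. Comparing each value with $w_1$ and using (6) gives
$$\sum_{b>\beta}|w_{i_b}-w_{i_{b-1}}|\le2\omega U+\delta_{1i_\beta}+2\sum_{b>\beta}\delta_{1i_b}.$$
In all cases, $T_S(w)\le4\omega U+2\sum_{j\ge2}\delta_{\pi(j)j}+2\sum_{j\ge2}\delta_{1j}$. Each sum involves $|S|-1$ distinct edges, so Cauchy–Schwarz completes the proof. □

**Lemma 9** (Interlacing). *Let $P_1,\dots,P_J$ be disjoint sets of $\kappa$ vertices each, with $2\le J\le4\kappa$ and i.i.d. uniform scores on $(0,1)$. For a vector $w$, let $\hat w_j$ be its mean on $P_j$, and put $T(w):=\sum_{j<J}T_{P_j\cup P_{j+1}}(w)$. There is a function $Y$ of the scores, with $\mathbb EY^2$ bounded by an absolute constant, such that*
$$\min_{a\in\mathbb R}\sum_{j=1}^J|\hat w_j-a|\le Y\,T(w)\quad\text{for all }w.$$

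*Proof.* Any two values of $w$ on $\bigcup_jP_j$ differ by at most $T:=T(w)$. So $Y=J$ is always valid, which settles the case $\kappa<12$.

Otherwise, divide $(0,1)$ into $L:=\lfloor\kappa/12\rfloor$ equal bands. Call the site $(j,b)\in[J]\times[L]$ *open* if some vertex of $P_j$ has its score in band $b$. Any given $\nu$ sites, of which $\nu_j$ lie in column $j$, are all closed with probability $\prod_j(1-\nu_j/L)^\kappa\le e^{-12\nu}$.

We follow the standard crossing argument (cf. [9, Ch. 11]). Suppose there are fewer than $L/2$ vertex-disjoint open nearest-neighbor paths from column $1$ to column $J$. By Menger's theorem, closing fewer than $L/2$ further sites destroys all such paths. Planar duality then gives a self-avoiding bottom-to-top path, with diagonal steps allowed, that contains fewer than $L/2$ originally open sites. It has $l\ge L$ sites, at least half of them closed. The probability of this event is at most
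$$\sum_{l\ge L}J\,8^l\,2^le^{-6l}\le2Je^{-3L}.$$
On this event we set $Y=J$, which contributes a bounded amount to $\mathbb EY^2$.

On the complement, choose a representative vertex in each open site. Weight each lattice edge between open sites by the absolute difference of $w$ at their representatives. Put $T_j:=T_{P_j\cup P_{j+1}}(w)$ for $j<J$, and $T_J:=T_{J-1}$. The edges between columns $j$ and $j+1$ span disjoint score intervals, so they weigh at most $T_j$ in total. The edges within column $j$ also weigh at most $T_j$ in total. Hence all edges together weigh at most $3T$, and one of the disjoint paths weighs at most $6T/L$.

Let $a$ be the value of $w$ at the start of this path. The path visits every column, so $|\hat w_j-a|\le6T/L+T_j$ for all $j$. We may thus take $Y=6J/L+2$, which is bounded because $L\ge\kappa/24$. □

**Lemma 10** (Rigidity). *Let $G$ be cellular, with i.i.d. uniform scores, and let $1\le\kappa\le\min(k,N/2)$ be an integer. There is a function $Z$ of the scores, with $\mathbb EZ^2\le C$, such that for all $\theta,z$,*
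$$\operatorname{sp}(\theta-z)\le ZN\Big(\frac{\omega U}\kappa+\sqrt{\frac\kappa m}\,\|r_s(\theta)-r_s(z)\|\Big).$$

*Proof.* Define $w,\delta$ as in Lemma 8. Choose independent uniform $\kappa$-subsets $P_c\subseteq Q_c$, independently of the scores. Let $\mathbb E'$ denote expectation over this choice, and let $\hat w_c$ be the mean of $w$ on $P_c$.

Cut each axis-parallel line of the grid into at least two consecutive segments with lengths in $[\kappa,2\kappa)$. A *window* is the union of two consecutive segments. Lemma 9 assigns to each window $I$ a factor $Y_I$, a variation $T_I$ and a minimizing value $a_I$. Consecutive windows share at least $\kappa$ cells, so
$$\kappa|a_I-a_{I'}|\le Y_IT_I+Y_{I'}T_{I'}.$$
Compare each $\hat w_c$ with the value $a_I$ of a window containing $c$, and chain the windows. On each line this gives
$$\frac1{N^2}\sum_{c,c'\text{ on the line}}|\hat w_c-\hat w_{c'}|\le\Big(\frac2N+\frac2\kappa\Big)\sum_IY_IT_I\le\frac3\kappa\sum_IY_IT_I .$$

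For a grid edge $cc'$, let $T_{cc'}:=T_{P_c\cup P_{c'}}(w)$. Let $Y_{cc'}$ be the sum of $Y_I$ over the at most two windows containing that edge. We pass between two arbitrary cells by changing one coordinate at a time. Since $\mathbb E'\hat w_c=\bar w_c$, Jensen's inequality yields
$$\frac1{N^{2D}}\sum_{c,c'}|\bar w_c-\bar w_{c'}|\le\frac{3N}\kappa\cdot\frac1{N^D}\sum_{c\sim c'}\mathbb E'[Y_{cc'}T_{cc'}].\tag{8}$$

An edge inside $Q_c\cup Q_{c'}$ survives the subsampling with probability at most $(\kappa/k)^2$, and it belongs to at most $2D$ such cliques. Lemma 8 therefore gives
$$N^{-D}\sum_{c\sim c'}\mathbb E'T_{cc'}^2\le C\big(\omega^2U^2+\kappa^3\|\delta\|^2/m\big).$$
Put $Z_0^2:=N^{-D}\sum_{c\sim c'}\mathbb E'Y_{cc'}^2$. This depends only on the scores, and $\mathbb EZ_0^2\le C$. By Cauchy–Schwarz, (8) is at most $CZ_0N(\omega U/\kappa+\sqrt{\kappa/m}\,\|\delta\|)$.

By (5), $\operatorname{sp}(w)$ is at most $\Lambda^2$ times the left side of (8), plus $C\|\mathsf Bw\|/\sqrt m$. By (6), $\|\mathsf Bw\|\le2\omega U\sqrt m+\|\delta\|$. Since $\kappa\le N/2$, the claim follows with $Z=C(1+Z_0)$. □

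*Proof of Theorem 1.* The variables $\xi_i:=F_i(s_i)$ are i.i.d. uniform. If $s_i<s_j$, then $\xi_j\ge\xi_i-\|F_i-F_j\|_\infty$. So $s$ and $\xi$ can direct an edge differently only if $|\xi_i-\xi_j|\le\|F_i-F_j\|_\infty$. Consequently,
$$\mathbb E\|y(s)-y(\xi)\|^2\le8\tau mU^2 .$$

Let $R:=\lfloor N^{3/4}\rfloor$, and let $z$ minimize $f_\xi$ over $H_R$. The codimension $q$ of $H_R$ satisfies $n/q\ge R$. Theorem 3 gives
$$\mathbb Eg_\xi(z)\le CmU^2(n/q)^{-2/5}\le CmU^2N^{-3/10}.$$
Since $0\in H_R$, Lemmas 6(a) and 7 give
$$\sum_{i\in V_0}z_i^2\le CnU^2R^2,\qquad\operatorname{sp}(z)\le CUR.\tag{9}$$

Put $\eta:=\epsilon+\tau+N^{-3/10}\le3$ and
$$X:=g_\xi(z)+\|y(s)-y(\xi)\|^2+\eta mU^2,$$
so that $\mathbb EX\le C\eta mU^2$. Choose $\kappa:=\min\{k,\lfloor N/2\rfloor,\lceil\eta^{-1/3}\rceil\}$. Apply Lemmas 6(b) and 10 to the scores $\xi$. Every $\theta$ with $g_\xi(\theta)\le CX$ then satisfies
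$$\operatorname{sp}(\theta)\le CUR+CZN\big(\omega U/\kappa+\sqrt{\kappa X/m}\big).\tag{10}$$
The right side does not depend on $\theta$. By Cauchy–Schwarz, its expectation is at most
$$CUN\big(N^{-1/4}+\omega/\kappa+\sqrt{\kappa\eta}\big)\le CUN\big(\omega/k+\eta^{1/3}\big).$$
By Lemma 6(c), every $\epsilon$-optimal vector has $g_\xi\le2X$. This proves (2).

Now let $V_0=V$ and $\epsilon=0$. Convexity and smoothness give the standard inequalities for (1):
$$\begin{aligned}\Delta\|\theta^{(t+1)}-\theta^{(t)}\|^2&\le f_s(\theta^{(t)})-f_s(\theta^{(t+1)}),\\ f_s(\theta^{(t+1)})-f_s(z)&\le\Delta\big(\|\theta^{(t)}-z\|^2-\|\theta^{(t+1)}-z\|^2\big).\end{aligned}$$
The first implies $\|\theta^{(t)}\|^2\le tf_s(0)/\Delta\le tnU^2/4$. Hence $\operatorname{sp}(\theta^{(t)})\le U\sqrt t\le UN^{9/10}$ for $t\le N^{9/5}$.

For $t>N^{9/5}$, sum the second inequality and use that the objective values decrease. With (9), this yields
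$$g_s(\theta^{(t)})\le g_s(z)+\Delta\|z\|^2/t\le g_s(z)+CmU^2N^{-3/10}.$$
Two applications of Lemma 6(c) give $g_\xi(\theta^{(t)})\le CX$. Thus (10) covers all these iterates simultaneously. □

*Proof of Theorem 2.* We may take the scores uniform on $(0,1)$. Let $G_0$ have cells of exactly $k$ vertices, all edges within and between adjacent cells, and no other edges. Give every edge the range $[0,U]$. Call a vector *feasible* if its residual vanishes. A step along a path is an *ascent* if the score increases, and a *descent* otherwise.

(a) Put $q:=\lfloor N/(2e\Lambda k)\rfloor$, which is large when $C_0$ is. Fix $a\in Q_{(1,1,\dots,1)}$ and $b\in Q_{(N,1,\dots,1)}$. Join them by a path of $q^2$ edges through new vertices, each edge having the exact range $[U,U]$. The resulting graph is cellular because $D\ge2$.

Let $M$ be the number of ascents minus the number of descents on the new path, from $a$ to $b$. Its constraints can be met precisely when $\theta_b-\theta_a=UM$. The variable $M$ is a sum of $q^2$ stationary, 1-dependent, centered signs with adjacent covariance $-1/3$. The central limit theorem for such sequences [11] shows that $M/q$ converges in law to $\mathcal N(0,1/3)$. Hence, for an absolute $c_1>0$ and large $q$,
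$$\mathbb P(q/2\le|M|\le q)\ge c_1.\tag{11}$$

*Feasibility.* Let $d^+(i)$ and $d^-(i)$ be the least numbers of ascents and of descents, respectively, on a path in $G_0$ from $a$ to $i$. On an edge with $s_i<s_j$, both $d^+(j)-d^+(i)$ and $d^-(i)-d^-(j)$ lie in $\{0,1\}$. So $Ud^+$ and $-Ud^-$ are feasible on $G_0$.

A permutation of $l$ elements with fewer than $q$ ascents is determined by assigning its values to $q$ decreasing runs. A given simple path with $l$ vertices therefore has fewer than $q$ ascents with probability at most $q^l/l!\le(eq/l)^l$. It follows that
$$\mathbb P\big(\min\{d^+(b),d^-(b)\}<q\big)\le2\sum_{l\ge N}(e\Lambda kq/l)^l\le2^{2-N}.$$
Outside this event, convex combinations of $Ud^+$ and $-Ud^-$ realize every value of $\theta_b-\theta_a$ in $[-Uq,Uq]$. If the event in (11) also holds, then $\min f_s=0$, and every minimizer is feasible with $|\theta_b-\theta_a|\ge Uq/2$.

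*Spread.* Let $i$ lie in a cell at grid distance $l$ from the cell of $a$. Starting from $a$, follow a shortest sequence of cells toward $i$. In each new cell, move to the vertex whose score is met first when going downward around $\mathbb R/\mathbb Z$ from the current score. The scores in a new cell are independent of the past, so each drop has mean $1/(k+1)$. An ascent occurs only on passing through $0$. Allowing one final step to $i$, the number of ascents is at most $2$ plus the total drop.

A feasible $\theta$ increases by at most $U$ on an ascent and does not increase on a descent. Repeating the construction upward, we obtain a function $X_i$ of the scores, with $\mathbb EX_i\le2+2l/k$, such that $|\theta_i-\theta_a|\le UX_i$ for all feasible $\theta$. The same holds around $b$.

Let $S_a,S_b$ be the unions of the cells within grid distance $\beta N$ of the cells of $a,b$, where $0<\beta<1/4$. Each contains at least $(\beta/D)^D|V_0|$ vertices. The sum of the averages of the corresponding $X_i$ over $S_a$ and $S_b$ has mean at most $4+4\beta N/k$. Choose $\beta$ small and then $C_0$ large. By Markov's inequality, this sum exceeds $q/4$ with probability at most $c_1/4$.

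Thus, with probability at least $c_1/2$, $\min f_s=0$ and every minimizer has mean $|\theta_i-\theta_j|$ at least $Uq/4$ over $S_a\times S_b$. This proves (a).

(b) On $G_0$, put $\lambda:=\epsilon^{1/3}$ and $\theta_i:=\frac U2(s_i+\lambda j_i)$, where $j_i$ is the first coordinate of the cell of $i$. On each directed edge, the difference of $\theta$ lies in $[-U\lambda/2,U]$. It is negative only if the scores differ by less than $\lambda$, which has probability at most $2\lambda$. Hence $\mathbb Ef_s(\theta)\le\epsilon mU^2/4$, and $\theta$ is $\epsilon$-optimal with probability at least $3/4$. Finally, $\operatorname{sp}(\theta)\ge\frac U2(\lambda N/4-1)$. □

*Proof of Corollary 4.* Divide $[0,1]^D$ into cubes of side $1/N$, where $N:=\lceil C_1/\rho\rceil$, and put $\mu:=n/N^D\le K/C_1^D$. By Chernoff's bound and $K\ge C\log n$, with probability at least $1-1/n$ every cube contains between $\mu/C_2$ and $C_2\mu$ points. Here $C_2$ depends only on the density. We work on this event.

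Let $p_i,p_j$ lie in the same or adjacent cubes. Every point whose estimated distance from $i$ is at most that of $j$ lies within $O(1/N)$ of $p_i$, with a constant independent of $C_1$. There are $O(\mu)$ such points, hence fewer than $K$ for large $C_1$. So $i$ and $j$ are adjacent. Conversely, every ball of a sufficiently large radius $C\rho$ about a sample point contains more than $K$ points. Thus edges have length $O(\rho)$ and degrees are $O(K)$.

The graph is therefore cellular, with $V_0=V$, $k$ of order $K$, and $UN\le C$. Theorem 1 applies conditionally on the points. In the additive model $\tau\le C\rho/\sigma$, which gives the stated rate.

In general, let $F_p$ be the conditional distribution function of the score. The map $p\mapsto F_p$ is bounded and measurable into the separable space $C[-\infty,\infty]$. For every $\beta>0$, there is consequently a Lipschitz map $\tilde F$ with $\mathbb E\|F_p-\tilde F_p\|_\infty\le\beta$. Since $\Delta/m\le C/n$,
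$$\tau\le\frac Cn\sum_i\|F_{p_i}-\tilde F_{p_i}\|_\infty+C\operatorname{Lip}(\tilde F)\,\rho .$$
Letting $n\to\infty$ and then $\beta\to0$ shows that $\tau\to0$ in probability. Since $k,N\to\infty$, the claim follows. □

*Proof of Corollary 5.* The second limit follows from (2), with $\tau\le C\rho/\sigma$ and $\rho=K/n$.

For the first, write $p=(p_i)_i$. We have $y_e(s)=(\mathsf Bp)_e$ unless the noise reverses the edge $e=\{i,j\}$. In that case, the discrepancy is $2|p_i-p_j|\le2\sigma|\zeta_i-\zeta_j|$. Since $W=\{0\}$, the vector $\mathsf B\theta^\star$ is the orthogonal projection of $y(s)$ onto $\operatorname{Range}(\mathsf B)$. Conditionally on the points, it follows that $\mathbb E\|\mathsf B(\theta^\star-p)\|^2\le8\sigma^2m$. On the event that the graph is cellular, Lemma 7 gives $\mathbb E\operatorname{sp}(\theta^\star-p)\le CN\sigma\le C\sigma n/K$. □
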